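\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\std}{\mathrm{std}}
\DeclareMathOperator{\sech}{sech}

\title{Characterizing When Adversarial Robustness\\ Increases Accuracy Disparity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two imbalanced Gaussian classes with a common covariance, Hu, Wu, Zhang and Zhao (ICML 2023) proved that the optimal robust linear classifier has a larger accuracy disparity than the optimal standard one. We strengthen this theorem and find the exact range of the stronger statement. The disparity is monotone in the perturbation radius, in every norm, whenever the noise is elliptical with log-concave marginals. Conversely, among all noise distributions whose marginal densities are continuous, positive and unimodal, these are the only ones with this property. Light tails are therefore not enough: with independent Laplace features, $\ell_\infty$ robustness can cut the disparity from a constant to nearly zero. For Gaussian classes with different covariances, we show that the theorem holds exactly when the minority covariance is a multiple, at least one, of the majority covariance. When nonlinear classifiers are allowed, the Gaussian is the only member of the multivariate unimodal elliptical family for which it holds. We also determine how the Gaussian disparity gap varies over the whole range of imbalance ratios.
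\end{abstract}

\section{Introduction}
Training a classifier to resist adversarial examples \citep{madry} often lowers its accuracy on clean data \citep{tsipras}, and the classes do not share this cost equally \citep{xu}. \citet{hu} explained the effect through class imbalance. They considered two Gaussian classes with a common covariance, an $\ell_p$ adversary and an imbalance ratio $R>1$. Their main result (Theorems 3.1 and 3.6 there) is that the optimal robust linear classifier has a larger difference between its class-wise accuracies than the optimal standard classifier. The excess, denoted $g(R)$, grows with $R$ as long as the robust classifier is right on at least half of the minority class.

They also showed that the comparison can go the other way for Cauchy noise, and attributed this to the heavy tail. This leaves open which property of the Gaussian is responsible, and how far the trade-off between robustness and accuracy parity extends. The case of different class covariances was listed there as a future direction.

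\paragraph{Our Contributions.}
We answer these questions with necessary and sufficient conditions.
\begin{itemize}
\item We prove that the disparity is monotone in the radius for every elliptical noise with log-concave marginals and every norm, even if the minority class is more dispersed (Theorem~\ref{thm:mono}). The inequality $g(R)>0$ of \citet{hu} is the special case of Gaussian noise, equal dispersion and one radius equal to zero.
\item We prove the converse: for a noise shared by the two classes, both ellipticity and log-concave marginals are necessary (Theorem~\ref{thm:char}). No symmetry or moment condition is assumed.
\item For Gaussian noise, we show that $g(R)$ rises to a single peak and then falls. The peak solves an explicit equation and lies strictly beyond the previously known range of monotonicity (Theorem~\ref{thm:peak}).
\item We bound how much robustness can reduce the disparity under any symmetric log-concave noise (Proposition~\ref{prop:lower}). We also give exact conditions for Gaussian classes with different covariances (Theorem~\ref{thm:cov}) and for nonlinear classifiers under elliptical noise (Theorem~\ref{thm:nonlinear}).
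\end{itemize}

\section{Preliminaries}\label{sec:pre}

\paragraph{Problem setup.}
Let $y\in\{\pm1\}$ be the label, $\pi:=\Pr(y=-1)$ and $R:=\pi/(1-\pi)$. When $R>1$, the negative class is the majority. Given $y$, the input is
\[
X=\theta^y+MZ^y\in\RR^d,
\]
where $\theta^+\ne\theta^-$, the matrix $M$ is invertible, and $Z^\pm$ are noise vectors. We regard the noise and the adversary's norm $\|\cdot\|$ as fixed, and call a choice of $(\theta^\pm,M,R)$ an \emph{instance}. Standard Gaussian noise gives the model of \citet{hu} with an arbitrary nonsingular covariance $MM^\top$.

A \emph{marginal} of $Z$ is the law of $v^\top Z$ for some $v\neq0$. \textbf{Throughout, every marginal of $Z^\pm$ is assumed to have a continuous, positive and unimodal density}, where unimodal means nondecreasing and then nonincreasing. Positive log-concave densities and nondegenerate symmetric stable laws meet this assumption. We call $Z$ \emph{elliptical} with center $\mu$ if, for some positive definite $S$ and some symmetric real random variable $W$,
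\[
v^\top(Z-\mu)\overset{d}{=}\sigma(v)W\quad\text{for all }v,\qquad \sigma(v):=\sqrt{v^\top Sv}.
\]

\paragraph{Objective functions.}
We use the coordinates $M^{-1}(x-(\theta^++\theta^-)/2)$, in which $X=y\theta+Z^y$ with $\theta:=M^{-1}(\theta^+-\theta^-)/2$. An instance is then a triple $(\theta,M,R)$, and $M$ enters only through the adversary. A perturbation of norm at most $\eps$ in the original coordinates can change $w^\top x$ by up to $\eps h(w)$, where
\[
h(w):=\|M^{-\top}w\|_*
\]
and $\|\cdot\|_*$ is the dual norm. The linear classifier $f=(w,t)$ predicts $+1$ when $w^\top x>t$. Here $w\ne0$ and $t\in[-\infty,\infty]$, so constant classifiers are included. For a margin $s\in\RR$, put
\[
\alpha(w,t,s):=\Pr(w^\top Z^->t+s),\qquad \beta(w,t,s):=\Pr(w^\top Z^+\le t-s),\qquad \cL:=\pi\alpha+(1-\pi)\beta .
\]
The class-wise standard losses $\ell^-_\std(f)$ and $\ell^+_\std(f)$ are $\alpha$ and $\beta$ at the margin $w^\top\theta$. The robust loss at radius $\eps$ is the probability that some allowed perturbation causes an error. It equals $\cL(w,t,w^\top\theta-\eps h(w))$, and we call its minimizers \emph{$\eps$-optimal}. The function $\cL$ is continuous, so minimizers exist by compactness of the sphere and of $[-\infty,\infty]$. It is strictly decreasing in $s$ when $t$ is finite.

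\paragraph{Accuracy disparity.}
As in \citet{hu}, the accuracy disparity is measured on clean data:
\[
AD(f):=\ell^+_\std(f)-\ell^-_\std(f).
\]
The gap $g(R)$ is the disparity of an $\eps$-optimal classifier minus that of a $0$-optimal one. Since minimizers need not be unique, we define failure of the trade-off in a way that does not depend on how ties are broken.

\begin{definition}
A \emph{reversal} is an instance with $R>1$, together with radii $0\le\eps<\eps'$, such that every $\eps'$-optimal classifier has strictly smaller disparity than every $\eps$-optimal classifier. If $\eps=0$, it is a \emph{reversal at zero}, and then $g(R)<0$ at radius $\eps'$.
\end{definition}

\paragraph{Notation.}
The Euclidean norm is $|\cdot|$ and the coordinate vectors are $e_i$. The standard normal density and distribution function are $\varphi$ and $\Phi$. When $Z^+=Z^-=Z$, we write $\rho_v$, $F_v$ and $Q_v$ for the density, distribution function and quantile function of $v^\top Z$.

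\section{Elliptical Mixture: Exactly Where Robustness Implies Disparity}\label{sec:main}

\subsection{Main Results}
Theorem~\ref{thm:mono} gives a sufficient condition for the trade-off, and Theorem~\ref{thm:char} shows that it is necessary. Theorem~\ref{thm:peak} then returns to the dependence on $R$. Appendix~\ref{app:main} contains the proofs.

\begin{theorem}\label{thm:mono}
Let $Z$ be elliptical with center $0$, and let $W$ have distribution function $F$ and density $e^{-\psi}$ with $\psi$ convex. Let $Z^-=Z$ and $Z^+=\lambda Z$, where $\lambda\ge1$, $R\ge1$ and $R\lambda>1$. For every norm and every $\theta^\pm$ and $M$:
\begin{enumerate}
\item Let $f=(w,t)$ be a nonconstant $\eps$-optimal classifier, scaled so that $\sigma(w)=1$. Then $w$ maximizes $s=w^\top\theta-\eps h(w)$ under this constraint, and with $b:=w^\top\theta$,
\[
\psi(t+s)-\psi\Big(\frac{t-s}{\lambda}\Big)=\log(R\lambda),\qquad
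\ell^+_\std(f)=F\Big(\frac{t-b}{\lambda}\Big),\qquad \ell^-_\std(f)=F(-t-b).
\]
\item If $0\le\eps<\eps'$, $f$ is $\eps$-optimal and $f'$ is $\eps'$-optimal, then
\[
0<AD(f)\le AD(f')\qquad\text{and}\qquad \ell^+_\std(f)\le\ell^+_\std(f').
\]
Both comparisons are strict if $f$ is nonconstant and either $\psi$ is strictly convex or $\lambda>1$.
\end{enumerate}
\end{theorem}

The theorem covers every positive log-concave elliptical density, such as those proportional to $\exp(-|z|^k)$ with $k\ge1$. For Gaussian noise and $\lambda=1$, it gives $t=\log R/(2s)$ and recovers the loss formulas and the inequality $g(R)>0$ of \citet{hu}. The proof builds on their split into a change of direction, which lowers $b$, and a shrinkage, which lowers $s$.

\paragraph{The converse: shape matters as well as tails.}
Our central result is that no other shared noise has this monotonicity.

\begin{theorem}\label{thm:char}
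Fix any norm on $\RR^d$, and let $Z^+=Z^-=Z$. The following are equivalent:
\begin{enumerate}
\item[(a)] There is no reversal.
\item[(b)] $Z$ is elliptical and its marginals are log-concave.
\end{enumerate}
Suppose in addition that $Z$ has log-concave marginals, or has independent coordinates, or is elliptical, or is symmetric stable. Then (a) and (b) are also equivalent to:
\begin{enumerate}
\item[(c)] There is no reversal at zero.
\end{enumerate}
\end{theorem}

\begin{remark}
An elliptical vector with $d\ge2$ independent coordinates is Gaussian \citep{fang}. So is a symmetric stable vector with log-concave marginals, because its variance is finite. In these two families, the inequality $g(R)\ge0$ therefore holds on all instances \emph{only} for the Gaussian. In particular, it fails for every stability index below $2$, and for independent logistic coordinates.
\end{remark}

\paragraph{The class imbalance ratio: a single peak.}
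Let $Z^\pm\sim\cN(0,I_d)$ and $\eps>0$. Put $a:=|\theta|$ and $s:=\max_{|w|=1}(w^\top\theta-\eps h(w))$. We assume $s>0$, since otherwise the robust classifier is constant. The objective is concave and homogeneous, so its maximizer $w$ is unique. With $b:=w^\top\theta$ we have $0<s<b\le a$, and none of these numbers depends on $R$. \citet{hu} proved that $g$ is increasing for $\log R\le2sb$.

\begin{theorem}\label{thm:peak}
The function
\[
H(L):=\log\frac as+\frac{a^2-b^2}{2}-\frac{L^2}{8}\Big(\frac1{s^2}-\frac1{a^2}\Big)+\log\frac{\cosh(bL/(2s))}{\cosh(L/2)}
\]
has exactly one positive zero $L_*$, and $L_*>2sb$. The gap $g$ is strictly increasing on $[1,e^{L_*}]$, and strictly decreasing to $0$ on $[e^{L_*},\infty)$.
\end{theorem}

\subsection{An Illustrating Example}
The reversals of Theorem~\ref{thm:char} can be large even for light tails. In the spirit of \citet{tsipras}, we take one robust feature and one feature whose scale is too small to survive the attack.

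\begin{proposition}\label{prop:example}
Let $Z^+=Z^-$ have two independent coordinates with density $e^{-|z|}/2$. For $0<a\le1/2$, take the $\ell_\infty$ norm and
\[
\theta^\pm=\pm(a,\,a^2/4),\qquad M=\mathrm{diag}(1,\,a/4),\qquad R=1+2a,\qquad \eps=a^2/2 .
\]
The $\eps$-optimal classifier has disparity at most $a$. As $a\to0$, every $0$-optimal classifier has disparity at least $1/(2e)-o(1)$.
\end{proposition}

The robust classifier uses the first feature alone. Its density has a cusp, which keeps the threshold close to the midpoint. The standard classifier combines both features. This smooths out the cusp, and a slight imbalance then moves the threshold a long way.

\subsection{Connection to Prior-Independent Directions}\label{sec:connection}
We now explain why ellipticity is forced. Let $r(\pi)$ be the least standard loss of a linear classifier, and let $r_w(\pi)$ be the least standard loss among those with direction $\pm w$. The loss of a fixed classifier $f$ is affine in $\pi$ with slope $-AD(f)$. Hence $r$ is concave and $1$-Lipschitz, and at each of its points of differentiability,
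\begin{equation}\label{eq:envelope}
AD(f)=-r'(\pi)\qquad\text{for every $f$ that attains } r(\pi).
\end{equation}
The same holds for $r_w$.

By choosing $M$, we can steer the robust classifier into any direction $w$ at a vanishing cost in margin. If there is no reversal at zero, \eqref{eq:envelope} then gives $r_w'\le r'$ for $\pi>1/2$. A direction that is optimal for balanced classes must therefore stay optimal at every prior. For Gaussian noise, Fisher's direction has this property \citep{su}. We prove that, among distributions with log-concave marginals in dimension $d\ge2$, only the elliptical ones have such a direction for every $\theta$.

\section{Beyond Elliptical Noise, Equal Covariances and Linear Classifiers}\label{sec:beyond}
This section relaxes three features of the model in turn. The proofs are in Appendix~\ref{app:beyond}.

\subsection{Log-Concave Noise Retains a Fraction of the Disparity}
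Without ellipticity, an approximate form of the trade-off remains.

\begin{proposition}\label{prop:lower}
Let $Z^+=Z^-$ be symmetric about $0$ with log-concave marginals, and let $R>1$. For every norm and radius, every $\eps$-optimal $f_\eps$ and every $0$-optimal $f_0$ satisfy
\[
AD(f_\eps)\ge\frac{R-1}{2R}\,AD(f_0).
\]
\end{proposition}

In Proposition~\ref{prop:example}, the ratio of the two disparities is at most $(e+o(1))(R-1)$. The factor above thus has the best possible order as $R\downarrow1$.

\subsection{Different Covariances Must Be Proportional}
The next result addresses the question of \citet{hu} on how unequal covariances interact with imbalance.

\begin{theorem}\label{thm:cov}
Fix any norm, and let $Z^\pm\sim\cN(0,\Sigma^\pm)$ with $\Sigma^\pm$ positive definite. The following are equivalent: (a) there is no reversal; (b) $\Sigma^+=\lambda^2\Sigma^-$ for some $\lambda\ge1$; (c) there is no reversal at zero.
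\end{theorem}

\subsection{Nonlinear Classifiers Single Out the Gaussian}
Now define optimality and reversals with respect to all universally measurable classifiers. For absolutely continuous classes and a closed ball of any norm, the robust loss has a minimizer in this family \citep[Theorem 1]{awasthi}.

\begin{theorem}\label{thm:nonlinear}
Fix any norm on $\RR^d$ with $d\ge2$. Let $Z^+=Z^-=Z$ have density $\exp(-V(|z|^2))$, where $V:[0,\infty)\to\RR$ is continuous and nondecreasing. There is no reversal over all measurable classifiers if and only if $Z$ is Gaussian. If $Z$ is not Gaussian, there is a reversal at zero.
\end{theorem}

\section{Related Work}

\paragraph{Robustness and Fairness.}
Theoretical accounts of class-wise disparity in robust learning have mostly used Gaussian mixtures. \citet{ma} study how the variance of the class-wise \emph{robust} accuracy changes with the training radius, and \citet{lee} study the role of the distance between classes. More recently, \citet{zhang} used an imbalanced isotropic Gaussian model to show that class-dependent radii can remove the bias of the threshold. We know of no earlier necessary and sufficient condition on the noise.

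\emph{Comparison with the closest works.} \citet{hu} compare one positive radius with radius zero, for Gaussians with a common covariance. Their analysis of imbalance outside this model concerns independent Cauchy coordinates under $\ell_\infty$ attacks. \citet{xu} treat balanced spherical Gaussians with different variances, a mean vector with equal entries and $\ell_\infty$ attacks. The increase in disparity in these two Gaussian models follows from Theorem~\ref{thm:mono}, with $\lambda=1$ and $R=1$ respectively. Theorem~\ref{thm:char} places the Cauchy example in a general statement, and identifies a second cause of reversals that is unrelated to tails.

\paragraph{Optimal Standard and Robust Classifiers.}
For Gaussians with a common covariance, the optimal robust classifier is the Bayes classifier of a problem with shrunken means. This was shown by \citet{bhagoji} for balanced classes and by \citet{dobriban} for imbalanced classes under $\ell_2$ and $\ell_\infty$ attacks. We use this idea in the ``if'' part of Theorem~\ref{thm:nonlinear}. The stationarity equation in the proof of Theorem~\ref{thm:cov} is due to \citet{anderson}. \citet{su} showed that, for Gaussians with proportional covariances, one linear score has a ROC curve dominating all others. Lemma~\ref{lem:elliptical} rests on a converse of this property for location models.

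\section{Conclusion, Limitation and Future Directions}
For linear classifiers and a shared noise with unimodal marginals, the disparity is monotone in the radius on all instances exactly when the noise is elliptical with log-concave marginals. Log-concavity makes the threshold move toward the minority class as the margin shrinks. Ellipticity prevents a change of direction from undoing this effect.

\paragraph{Limitation.}
The results concern two classes and population losses. The converses assert that a reversal occurs on some instance, possibly with an ill-conditioned $M$, and do not say that reversals are typical. Outside the four families named in Theorem~\ref{thm:char}, the reversal we obtain may be between two positive radii.

\paragraph{Future directions.}
We do not know whether condition (c) of Theorem~\ref{thm:char} implies (b) in general. Multimodal noise, and nonlinear classifiers under non-elliptical noise, also remain open.

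\appendix

\section{Omitted Proofs from Section \ref{sec:main}}\label{app:main}
We use three classical facts.
\begin{itemize}
\item[(F1)] The marginals of a log-concave density are log-concave. So is the distribution function of a log-concave density on $\RR$ \citep{prekopa}.
\item[(F2)] If differentiable concave functions on $\RR$ converge pointwise to a differentiable function, their derivatives converge locally uniformly \citep[Theorem 25.7]{rockafellar}.
\item[(F3)] If a finite positive measure $\nu$ on $\RR$ is singular to Lebesgue measure, then $\nu((x-\tau,x+\tau))/(2\tau)\to\infty$ as $\tau\downarrow0$ for $\nu$-almost every $x$ \citep[Theorem 7.15]{rudin}.
\end{itemize}

\subsection{Proof of Monotonicity in the Radius}
Let $\rho=e^{-\psi}$ be an even, positive, log-concave density with distribution function $F$. Then $\psi$ is nondecreasing on $[0,\infty)$, and strictly increasing there once it exceeds $\psi(0)$. Let $\lambda,R\ge1$ and $L:=\log(R\lambda)>0$. For $s\in\RR$, define
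\[
U_s(t):=RF(t+s)-F\Big(\frac{t-s}\lambda\Big),\qquad
\Lambda(s,t):=\psi(t+s)-\psi\Big(\frac{t-s}\lambda\Big).
\]
The loss at margin $s$ is $\pi-(1-\pi)U_s(t)$, and $U_s'(t)$ has the sign of $L-\Lambda(s,t)$. Let $T(s)\subseteq[-\infty,\infty]$ be the set of maximizers of $U_s$, and let $\mathcal C:=\{(s,t):t+s>|t-s|/\lambda\}$. By the \emph{strict case} we mean that $\lambda>1$ or $\psi$ is strictly convex.

\begin{lemma}\label{lem:threshold}
\leavevmode
\begin{enumerate}
\item[(i)] We have $-\infty\notin T(s)$. If $t\in T(s)$ is finite, then $(s,t)\in\mathcal C$ and $\Lambda(s,t)=L$.
\item[(ii)] Increasing either coordinate of a point of $\mathcal C$ keeps it in $\mathcal C$ and does not decrease $\Lambda$. In the strict case, $\Lambda$ increases strictly if it was positive.
\item[(iii)] If $s'<s$, $t\in T(s)$ and $t'\in T(s')$, then $t\le t'$. In the strict case, $t<t'$ when $t$ is finite.
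\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $U_s(-\infty)=0$, while $U_s(t)>0$ for large $t$ because $R>1$ or $\lambda>1$. A finite maximizer has $\Lambda(s,t)=L>0$, so $|t+s|>|t-s|/\lambda$. If $t+s$ were negative, we would have $t+s<(t-s)/\lambda$. This gives $U_s(t)<(R-1)F(t+s)\le U_s(\infty)$, which is impossible.

(ii) Write $x=t+s>z=|t-s|/\lambda$. Increasing one coordinate by $\delta>0$ increases $x$ by $\delta$ and $z$ by at most $\delta/\lambda$. Monotonicity and convexity give
\[
\psi(x+\delta)-\psi(x)\ge\psi(x+\delta/\lambda)-\psi(x)\ge\psi(z+\delta/\lambda)-\psi(z).
\]
The first inequality is strict if $\lambda>1$ and $\psi(x)>\psi(0)$. The second is strict if $\psi$ is strictly convex.

(iii) Suppose $t'<t$, so that $t'$ is finite. By (i) and (ii), $\Lambda(s,u)\ge\Lambda(s',t')=L$ for $u\ge t'$. Hence $U_s$ is nonincreasing on $[t',\infty]$. Since $t$ is a maximizer, $U_s$ is constant on $[t',t]$, so $\Lambda(s,u)=L$ for $u\in[t',t)$. By (ii), $\Lambda=L$ on the whole rectangle $(s',s)\times(t',t)$. But a move in the direction $(1,1)$ inside this rectangle fixes the second term of $\Lambda$ and strictly increases the first, which exceeds $\psi(0)$. This contradiction gives $t\le t'$. In the strict case, $t=t'<\infty$ would give $\Lambda(s',t)=L=\Lambda(s,t)$, contrary to (ii).
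\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mono}]
When $\sigma(w)=1$, the robust loss of $(w,t)$ is $\pi-(1-\pi)U_s(t)$ with $s=w^\top\theta-\eps h(w)$. For finite $t$ this is strictly decreasing in $s$, so a nonconstant optimal classifier has a direction that maximizes $s$. For a constant optimal classifier we may choose such a direction. In both cases $t\in T(s)$. Part 1 now follows from Lemma~\ref{lem:threshold}(i).

For part 2, let $(w,t,s,b)$ and $(w',t',s',b')$ correspond to $f$ and $f'$. Optimality of the directions gives
\[
b-\eps h(w)\ge b'-\eps h(w'),\qquad b'-\eps'h(w')\ge b-\eps'h(w).
\]
Adding these, as is standard for regularization paths, gives $h(w)\ge h(w')$. The first inequality then gives $b\ge b'$, and it also gives $s>s'$. By Lemma~\ref{lem:threshold}(iii), $t\le t'$. This proves the comparison of the minority losses.

We have $AD(f)=D(b,t)$, where
\[
D(b,t):=F(t+b)+F\Big(\frac{t-b}\lambda\Big)-1
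\]
is strictly increasing in $t$. If $t=\infty$ then $D(b,t)=1$. Otherwise $(b,t)\in\mathcal C$ because $b\ge s$. Thus $t+b>(b-t)/\lambda$, and $D(b,t)>0$ by the symmetry of $F$.

If $t'=\infty$, then $AD(f')=1\ge AD(f)$. Otherwise, every $u\in[b',b]$ satisfies $u\ge s'$, so $\Lambda(u,t')\ge L\ge\log\lambda$. Equivalently,
\[
\partial_uD(u,t')=\rho(t'+u)-\frac1\lambda\rho\Big(\frac{t'-u}\lambda\Big)\le0 .
\]
Therefore $D(b',t')\ge D(b,t')\ge D(b,t)$. In the strict case with $t$ finite, we have $t<t'$, and both comparisons are strict.
\end{proof}

\subsection{Proof of the Converse}
The first two lemmas allow $Z^+$ and $Z^-$ to have different laws.

\begin{lemma}[Steering the direction]\label{lem:steer}
Let $w$ be a unit vector and $P$ the orthogonal projection onto $w^\perp$. There are $c>0$ and invertible matrices $M_1,M_2,\dots$ such that $h_n(v):=\|M_n^{-\top}v\|_*$ satisfies
\begin{equation}\label{eq:hn}
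h_n(w)=1,\qquad h_n(v)\ge\max\{|v^\top w|,\ cn|Pv|\}.
\end{equation}
Fix $\theta$, $R>1$ and $\eta\ge0$. Let $f_n$ be $\eps_n$-optimal for the instance $(\theta,M_n,R)$, where $\eps_n:=\eta+n^{-1/2}$. Then every subsequence has a further subsequence along which $AD(f_n)\to AD(v,t)$, where $(v,t)$ solves
\begin{equation}\label{eq:restricted}
\min_{v\in\{\pm w\},\ t\in[-\infty,\infty]}\ \cL(v,t,v^\top\theta-\eta).
\end{equation}
\end{lemma}

\begin{proof}
Choose $x_0,u_0$ with $\|x_0\|=\|u_0\|_*=x_0^\top u_0=1$, and a linear isomorphism $A:w^\perp\to x_0^\perp$. Define $M_n^{-\top}v:=(v^\top w)u_0+nAPv$. This map is invertible and $h_n(w)=1$. Pairing with $x_0$ gives $h_n(v)\ge|v^\top w|$, and the triangle inequality gives $h_n(v)\ge n\|APv\|_*-|v^\top w|$. Averaging these two bounds completes the proof of \eqref{eq:hn}.

Let $m\le1-\pi<\pi$ be the value of \eqref{eq:restricted}. Since $h_n(\pm w)=1$, the robust losses of $f_n$ have upper limit at most $m$. Write $f_n=(v_n,t_n)$ with $|v_n|=1$, and put $s_n:=v_n^\top\theta-\eps_nh_n(v_n)\le|\theta|$. Pass to a subsequence with $(v_n,t_n,s_n)\to(v,t,s)$, where $s\in[-\infty,\infty)$.

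If $t=\infty$, then $\beta(v_n,t_n,s_n)\to1$, so $m=1-\pi$. Thus $(w,\infty)$ solves \eqref{eq:restricted}, and $AD(f_n)\to1=AD(w,\infty)$.

If $t<\infty$, then $t$ and $s$ are finite, since otherwise $\alpha(v_n,t_n,s_n)\to1$ and $m\ge\pi$. Hence $\eps_nh_n(v_n)$ is bounded. By \eqref{eq:hn}, $Pv_n\to0$, so $v=\pm w$ and $s\le v^\top\theta-\eta$. Therefore $\cL(v,t,v^\top\theta-\eta)\le\cL(v,t,s)\le m$, and $AD(f_n)\to AD(v,t)$ by continuity.
\end{proof}

When $Z^+=Z^-$, a nonconstant classifier with a negative margin has $\alpha+\beta>1$, and so is worse than the better constant classifier. Hence, if $w^\top\theta>0$, we may take the direction to be $+w$ both in \eqref{eq:restricted} and in the definition of $r_w$ from Section~\ref{sec:connection}.

\begin{lemma}[One direction for all priors]\label{lem:prior}
Suppose there is no reversal at zero. For any $\theta\neq0$ and unit $w$, if $r_w(1/2)=r(1/2)$, then $r_w=r$ on $[1/2,1]$. If moreover $Z^+=Z^-$, then $r_w=r$ on $[0,1]$.
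\end{lemma}

\begin{proof}
Let $r$ and $r_w$ both be differentiable at $\pi\in(1/2,1)$, and use Lemma~\ref{lem:steer} with $\eta=0$. By the hypothesis and \eqref{eq:envelope}, we can choose each $f_n$ with $AD(f_n)\ge-r'(\pi)$. Every solution of \eqref{eq:restricted} has disparity $-r_w'(\pi)$. Hence $r_w'(\pi)\le r'(\pi)$. The nonnegative Lipschitz function $r_w-r$ is therefore nonincreasing on $[1/2,1]$, which proves the first claim. When $Z^+=Z^-$, exchanging the labels turns $(\theta,\pi)$ into $(-\theta,1-\pi)$ and preserves the set $\{\pm w\}$. This proves the second.
\end{proof}

The next lemma produces log-concavity. Let $\rho$ be a continuous, positive, unimodal density with distribution function $F$. For $s>0$, let $T(s,R)$ be the set of maximizers of $RF(t+s)-F(t-s)$ over $t\in[-\infty,\infty]$. Call $\rho$ \emph{ordered} if, whenever $0<s'<s$, for all but countably many $R>1$ there are $t\in T(s,R)$ and $t'\in T(s',R)$ with $t\le t'$.

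\begin{lemma}\label{lem:logconcave}
If $\rho(\cdot)$ and $\rho(-\,\cdot)$ are both ordered, then $\rho$ is log-concave and symmetric about a point.
\end{lemma}

\begin{proof}
Let $\tau(s,R):=\max T(s,R)$. If $R<\tilde R$, $t\in T(s,R)$ and $\tilde t\in T(s,\tilde R)$, adding the two optimality inequalities gives $F(t+s)\le F(\tilde t+s)$, so $t\le\tilde t$. Also, as $\tilde R\to R$, all limit points of elements of $T(s,\tilde R)$ lie in $T(s,R)$. Applying the definition of ordered along a sequence $\tilde R\downarrow R$, we obtain
\begin{equation}\label{eq:tau}
\tau(s,R)\le\tau(s',R)\qquad\text{for all }0<s'<s\text{ and }R\ge1.
\end{equation}

\emph{Symmetry.} The set $T(s,1)$ is a compact subset of $\RR$. Let $m_0$ be a mode. The derivative $\rho(t+s)-\rho(t-s)$ is nonnegative for $t\le m_0-s$, nonincreasing on $[m_0-s,m_0+s]$, and nonpositive afterwards. So $T(s,1)$ is an interval. Applying \eqref{eq:tau} to $\rho$ and its reflection gives $T(s,1)\subseteq T(s',1)$ for $s'<s$. These nested compact intervals have a common point, which we translate to $0$. Stationarity at $0$ gives $\rho(s)=\rho(-s)$ for all $s>0$. Thus $\psi:=-\log\rho$ is even, continuous, and nondecreasing on $[0,\infty)$.

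\emph{Convexity.} Let $s_0:=\max\{s\ge0:\psi(s)=\psi(0)\}$. If $\tau(s,1)>0$, then $\rho(s+t)=\rho(s-t)$ for small $t>0$, so $\rho$ is constant near $s$. By \eqref{eq:tau} the same holds at every $s'\in(0,s)$, which forces $s\le s_0$. Hence $T(s,1)=\{0\}$ for $s>s_0$.

For such $s$, we have $\tau=\tau(s,R)\to0$ as $R\downarrow1$. Stationarity gives $\psi(s+\tau)-\psi(s-\tau)=\log R$, so $\tau>0$ and
\[
q_R(s):=\frac{\psi(s+\tau)-\psi(s-\tau)}{2\tau}=\frac{\log R}{2\tau(s,R)} .
\]
By \eqref{eq:tau}, $q_R(s')\le q_R(s)$ for $s_0<s'<s$ and $R$ close to $1$. Therefore
\begin{equation}\label{eq:derivative}
\limsup_{R\downarrow1}q_R(s')\le\psi'(s)\qquad\text{if $s_0<s'<s$ and $\psi'(s)$ exists.}
\end{equation}
The monotone function $\psi$ has a finite derivative almost everywhere, so the left side is finite at \emph{every} $s'>s_0$. By (F3), the measure $d\psi$ has no singular part on $(s_0,\infty)$. By \eqref{eq:derivative}, its density $\psi'$ is nondecreasing where it exists. Hence $\psi$ is convex and nondecreasing on $[s_0,\infty)$. Since $\psi$ is even and constant on $[-s_0,s_0]$, it is convex on $\RR$.
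\end{proof}

The last lemma produces ellipticity.

\begin{lemma}\label{lem:elliptical}
Let $d\ge2$, and let $Z^+=Z^-=Z$ have log-concave marginals. If there is no reversal at zero, then $Z$ is elliptical.
\end{lemma}

\begin{proof}
\emph{Step 1: one ROC curve dominates.} Fix $\theta\ne0$, and let $w$ be an optimal unit direction at $\pi=1/2$. Then $w^\top\theta>0$, since $r(1/2)<1/2$. By Lemma~\ref{lem:prior}, $w$ is optimal at every prior. A classifier with direction $v$ and $\ell^+_\std=p\in(0,1)$ has accuracy
\[
\Gamma_v(p):=F_v\big(Q_v(p)+2v^\top\theta\big)
\]
on the negative class. The derivative $\Gamma_w'(p)=\rho_w(Q_w(p)+2w^\top\theta)/\rho_w(Q_w(p))$ is positive, and it is nonincreasing by log-concavity. Given $p$, choose $\pi$ with $(1-\pi)/\pi=\Gamma_w'(p)$. Then $p$ minimizes the convex function $u\mapsto\pi(1-\Gamma_w(u))+(1-\pi)u$, whose minimum is $r(\pi)$. Comparing with direction $v$ at the same $p$ gives
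\[
\Gamma_v(p)\le\Gamma_w(p)\qquad\text{for all $v$ and $p$.}
\]

\emph{Step 2: small separation.} Define the density-quantile function $I_v(p):=\rho_v(Q_v(p))=1/Q_v'(p)$. Fix $x\ne0$ and apply Step 1 with $\theta=x/(2k)$, obtaining directions $w_k$. Along a subsequence, $w_k$ converges to a unit vector $w(x)$. By (F1) the functions $\log F_{w_k}$ are concave, and they converge pointwise to $\log F_{w(x)}$. By (F2), $\rho_{w_k}\to\rho_{w(x)}$ locally uniformly. Letting $k\to\infty$ in $k(\Gamma_v(p)-p)\le k(\Gamma_{w_k}(p)-p)$ yields
\begin{equation}\label{eq:J}
J_p(x):=\sup_{|v|=1}I_v(p)\,v^\top x=I_{w(x)}(p)\,w(x)^\top x>0\qquad\text{for every }p\in(0,1).
\end{equation}

\emph{Step 3: the maximizing directions have the same profile.} Each $J_p$ is finite and convex, hence locally Lipschitz. By \eqref{eq:J}, $I_{w(x)}(p)w(x)$ is a subgradient at $x$. For almost every $x$ we therefore have
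\[
\nabla\log J_p(x)=\frac{w(x)}{w(x)^\top x},
\]
and the right side does not depend on $p$. Since $\RR^d\setminus\{0\}$ is connected, $J_p=\gamma(p)J_{1/2}$ for some constant $\gamma(p)>0$. By \eqref{eq:J},
\begin{equation}\label{eq:profile}
I_{w(x)}(p)=\gamma(p)\,I_{w(x)}(1/2)\qquad\text{for all $x\ne0$ and $p$.}
\end{equation}
In particular, $\gamma$ is continuous. Since $I_{-v}(p)=I_v(1-p)$, we have $J_{1-p}(x)=J_p(-x)$. So $J_{1/2}$ is even and $\gamma(1-p)=\gamma(p)$.

\emph{Step 4: all directions have this profile.} The marginals of $Z$ are log-concave, so all its moments are finite. Let $Z'$ be an independent copy of $Z$. Half of Gini's mean difference,
\[
G(v):=\tfrac12\EE|v^\top(Z-Z')|=\int_\RR F_v(1-F_v)=\int_0^1\frac{p(1-p)}{I_v(p)}\,dp,
\]
is a norm in $v$. By \eqref{eq:profile}, for every $x\neq0$,
\[
G(w(x))\,I_{w(x)}(1/2)=C:=\int_0^1\frac{p(1-p)}{\gamma(p)}\,dp .
\]
Given a unit vector $v$, choose a supporting functional $x$ of $G$ at $v$. Thus $v^\top x=G(v)$, and $u^\top x\le G(u)$ for all $u$. By \eqref{eq:J} and \eqref{eq:profile},
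\[
I_v(p)G(v)\le J_p(x)=\gamma(p)\,I_{w(x)}(1/2)\,w(x)^\top x\le C\gamma(p).
\]
So $1/I_v(p)\ge G(v)/(C\gamma(p))$. Both sides are continuous, and both integrate to $G(v)$ against $p(1-p)\,dp$. Hence they are equal for every $p$.

It follows that $Q_v(p)=Q_v(1/2)+G(v)\int_{1/2}^p du/(C\gamma(u))$. In other words, $v^\top Z\overset d=Q_v(1/2)+G(v)W$ for a single symmetric random variable $W$. Taking means gives $Q_v(1/2)=v^\top\EE Z$. Taking variances shows that $G(v)^2$ is a positive definite quadratic form. Thus $Z$ is elliptical.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
After absorbing the center of $Z$ into the means, Theorem~\ref{thm:mono} shows that (b) implies (a). Clearly (a) implies (c).

\emph{(a) implies (b).} Fix a unit vector $w$, numbers $0<s'<s$, and $R>1$. Choose $\theta$ with $w^\top\theta=s$. Apply Lemma~\ref{lem:steer} with $\eta=0$ and with $\eta=s-s'$, using the same matrices $M_n$. By (a), the corresponding optimal classifiers can be chosen with $AD(f_n)\le AD(f_n')$. In the limit we obtain $t\in T(s,R)$ and $t'\in T(s',R)$, for the density $\rho_w$, such that $AD(w,t)\le AD(w,t')$. The disparity is strictly increasing in the threshold, so $t\le t'$.

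Thus every $\rho_w$ is ordered, including the reflection $\rho_{-w}$. By Lemma~\ref{lem:logconcave}, all marginals are log-concave and symmetric about a point. This is (b) when $d=1$. For $d\ge2$, Lemma~\ref{lem:elliptical} completes the argument.

\emph{(c) implies (b) in the four families.} Call a unit vector $w$ \emph{exposed} if for every real $s\ne0$ there is a $\theta$ with $w^\top\theta=s$ and $r_w=r$ on $[0,1]$. If $w$ is exposed, so is $-w$.

Let $w$ be exposed, let $0<s'<s$, and take such a $\theta$. For all but countably many $R>1$, the function $r$ is differentiable at $\pi$. By \eqref{eq:envelope}, all $0$-optimal classifiers then have the same disparity as $(w,t)$, where $t\in T(s,R)$. Condition (c) and Lemma~\ref{lem:steer} with $\eta=s-s'$ give some $t'\in T(s',R)$ with $AD(w,t')\ge AD(w,t)$. Hence $\rho_w$ is ordered, and likewise $\rho_{-w}$. By Lemma~\ref{lem:logconcave}, $\rho_w$ is log-concave and symmetric about a point.

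If $Z$ has independent coordinates, then each $e_i$ is exposed by $\theta=se_i$. Indeed, conditioning on the other coordinates writes the loss of any linear classifier as an average of losses of classifiers with direction $\pm e_i$. So every coordinate is log-concave and symmetric about a point, and by (F1) every marginal is log-concave. This also settles the case $d=1$.

If $Z$ is elliptical or symmetric stable, then $v^\top(Z-\mu)\overset d=\sigma(v)W$, where $W$ is symmetric and $\sigma$ is even, continuous and positive on the sphere. A maximizer $w$ of $v^\top e_1/\sigma(v)$ is exposed by the multiples of $e_1$, because one of $\pm w$ has the largest normalized margin. So $W$ is log-concave, and hence every marginal is.

In all four families the marginals are therefore log-concave, and Lemma~\ref{lem:elliptical} gives (b).
\end{proof}

\subsection{Proof of the Single Peak}
\begin{proof}[Proof of Theorem \ref{thm:peak}]
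Let $L=\log R$. Here $\Lambda(s,t)=2st$, so the robust and standard thresholds are $t=L/(2s)$ and $t_0=L/(2a)$. Hence
\[
g=\Phi(t+b)+\Phi(t-b)-\Phi(t_0+a)-\Phi(t_0-a),
\]
which tends to $0$ as $L\to\infty$. Using $\varphi(t+b)+\varphi(t-b)=2\varphi(b)e^{-t^2/2}\cosh(bt)$, we get
\[
\frac{dg}{dL}=\frac{\varphi(b)}{s}e^{-t^2/2}\cosh(bt)-\frac{\varphi(a)}{a}e^{-t_0^2/2}\cosh(at_0).
\]
The logarithm of the ratio of these two terms is $H(L)$, so $dg/dL$ has the sign of $H(L)$. With $k:=b/s>1$,
\[
\frac{H'(L)}{L}=-\frac14\Big(\frac1{s^2}-\frac1{a^2}\Big)+\int_1^k\Big(\frac{\tanh(jL/2)}{2L}+\frac j4\sech^2(jL/2)\Big)dj .
\]
This is strictly decreasing in $L>0$, so $H$ is a strictly concave function of $L^2$. Moreover, $H(0)>0$ and $H(L)\to-\infty$. Hence $H$ has exactly one positive zero, and it is positive before that zero and negative after it.

Finally, substitution gives
\[
H(2sb)=\frac12\Big(a-\frac{sb}a\Big)^2+\log\frac{a(1+e^{-2b^2})}{s(1+e^{-2sb})}.
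\]
The map $x\mapsto x(1+e^{-2xb})$ has derivative $1+(1-2xb)e^{-2xb}>0$. Since $a\ge b>s$, the logarithm is positive. Thus $L_*>2sb$.
\end{proof}

\subsection{Derivation of the Example}
\begin{proof}[Proof of Proposition \ref{prop:example}]
Here $\theta=(a,a)$, and the robust margin of $w$ is $(aw_1-\eps|w_1|)+(aw_2-2a|w_2|)$.

\emph{The robust classifier.} If $w_2\ne0$, the second term is negative, so deleting it strictly lowers the loss of a nonconstant classifier. Conditioning on $Z_2$ shows that the resulting quantity is an average of robust losses of classifiers that ignore the second feature. So an optimal classifier ignores that feature, and we may take $w=e_1$, with margin $s=a-a^2/2$.

For $t\ge0$ we have $\Lambda(s,t)=2\min\{t,s\}$. Also $\log(1+2a)<2a-a^2=2s$ for $0<a\le1/2$, as one sees by differentiating in $a$. The unique optimal threshold is therefore $t=\frac12\log R<a$. Its disparity is
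\[
\Pr(|Z_1-a|\le t)=e^{-a}\sinh t\le\tfrac12(1-e^{-2a})\le a.
\]

\emph{The standard classifier.} Scale directions so that $\|w\|_1=1$. Then $|w^\top\theta|\le a$, and $\max\rho_w=\rho_w(0)=1/2$ by direct integration. So the standard losses $\alpha,\beta$ of any linear classifier satisfy $1-\alpha-\beta\le a$. A $0$-optimal classifier maximizes
\[
\Delta:=1-\beta-R\alpha=(1-\alpha-\beta)-2a\alpha\le a(1-2\alpha).
\]
For $w=(1/2,1/2)$ and $t\ge0$, we have $\rho_w(t)=(1+2t)e^{-2t}/2$ and $1-F_w(t)=(1+t)e^{-2t}/2$. The threshold $t=1/2$ therefore gives
\[
\Delta=2a\Big(\frac1e-\frac3{4e}\Big)+o(a)=\frac a{2e}+o(a).
\]
Every $0$-optimal classifier thus has $1-2\alpha\ge1/(2e)-o(1)$. Its disparity is $\beta-\alpha\ge1-2\alpha-a\ge1/(2e)-o(1)$.
\end{proof}

\section{Omitted Proofs from Section \ref{sec:beyond}}\label{app:beyond}

\subsection{Symmetric Log-Concave Noise}
\begin{proof}[Proof of Proposition \ref{prop:lower}]
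If $f_\eps$ is constant, its disparity is $1$ and there is nothing to prove. Otherwise write $f_\eps=(w,t)$, with robust margin $s$ and standard margin $b\ge s$. Lemma~\ref{lem:threshold}, applied to $\rho_w$ with $\lambda=1$, gives $\rho_w(t-u)\ge R\rho_w(t+u)$ for all $u\ge s$. Integrating over $u\ge b$ shows that the standard losses of $f_\eps$ satisfy $\beta\ge R\alpha$. This is equivalent to
\[
\beta-\alpha\ge\frac{R-1}{2R}(\beta+R\alpha).
\]
Since $f_0$ minimizes the standard loss, $\beta+R\alpha\ge\ell^+_\std(f_0)+R\,\ell^-_\std(f_0)\ge AD(f_0)$.
\end{proof}

\subsection{Different Covariances}
\begin{proof}[Proof of Theorem \ref{thm:cov}]
Theorem~\ref{thm:mono} shows that (b) implies (a), which implies (c). Assume (c).

\emph{The covariances are proportional.} Fix $\theta\ne0$, and let $(w,t_0)$ be optimal at $\pi_0=1/2$. Since $r(1/2)<1/2$, the threshold $t_0$ is finite. The noise is symmetric, so $w^\top\theta\ge0$ and the direction $-w$ is never better than $w$. Take $\pi_1>1/2$ close enough to $1/2$ that $r(\pi_1)<1-\pi_1$. By Lemma~\ref{lem:prior}, some $(w,t_1)$ with $t_1$ finite is optimal at $\pi_1$.

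With $\sigma_\pm^2:=w^\top\Sigma^\pm w$ and $b:=w^\top\theta$, the standard loss is $\pi\Phi(-(t+b)/\sigma_-)+(1-\pi)\Phi((t-b)/\sigma_+)$. Stationarity in $t$ reads
\[
\frac\pi{\sigma_-}\varphi\Big(\frac{t+b}{\sigma_-}\Big)=\frac{1-\pi}{\sigma_+}\varphi\Big(\frac{t-b}{\sigma_+}\Big).
\]
This determines $\pi$ from $(w,t)$, so $t_0\ne t_1$. Dividing the stationarity equation in $w$ by this common value gives
\[
2\theta=(t+b)\frac{\Sigma^-w}{\sigma_-^2}-(t-b)\frac{\Sigma^+w}{\sigma_+^2}\qquad\text{for }t\in\{t_0,t_1\}.
\]
Hence $\Sigma^-w/\sigma_-^2=\Sigma^+w/\sigma_+^2=:z$ and $\theta=bz$. So $\theta$ is an eigenvector of $\Sigma^+(\Sigma^-)^{-1}$. As $\theta$ was arbitrary, $\Sigma^+=\lambda^2\Sigma^-$ for some $\lambda>0$.

\emph{The factor is at least one.} Suppose $\lambda<1$. After absorbing a linear map into $M$, we may assume $\Sigma^-=I_d$. Let $R=1/\lambda$. As the margin $s$ of a unit direction tends to infinity, the least loss over thresholds tends to $0$. So for large $s$, any optimal threshold has $|t|<s$. Stationarity then gives $t+s=(s-t)/\lambda$, that is, $t=\kappa s$ with $\kappa:=(1-\lambda)/(1+\lambda)>0$.

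Take $\theta=aw$ with $|w|=1$ and $a$ large. The unique $0$-optimal classifier is $(w,\kappa a)$. The unique solution of \eqref{eq:restricted} with $\eta=1$ is $(w,\kappa(a-1))$, which has strictly smaller disparity. By (c), however, we can choose the classifiers in Lemma~\ref{lem:steer} so that $AD(f_n)\ge AD(w,\kappa a)$ for every $n$. This contradicts that lemma.
\end{proof}

\subsection{Nonlinear Classifiers}
\begin{proof}[Proof of Theorem \ref{thm:nonlinear}]
\emph{Gaussian noise.} We may take $Z\sim\cN(0,I_d)$. Let $K:=\{M^{-1}\delta:\|\delta\|\le\eps\}$. By the minimax theorem,
\[
s:=\max_{|w|\le1}\big(w^\top\theta-\eps h(w)\big)=\min_{\delta\in K}|\theta-\delta|.
\]
Let $\delta_*$ attain the minimum. The attack $x\mapsto x-y\delta_*$ shows that every classifier has robust loss at least the Bayes loss for the classes $\cN(\pm(\theta-\delta_*),I_d)$. This is the least loss of a threshold at margin $s$. A linear classifier attains it as its robust loss, and the classifier is constant if $s=0$. So the optimal linear classifiers are optimal among all classifiers, and Theorem~\ref{thm:mono} excludes a reversal.

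\emph{The converse.} Suppose there is no reversal at zero, and let $\theta=ae_1$ with $a>0$. Let $\bar r(\pi)$ be the Bayes loss, and let $\bar r_1(\pi)$ be the Bayes loss among classifiers that depend only on $x_1$. Both are concave and $1$-Lipschitz. Since $V$ is nondecreasing, the sign of $x_1$ is a Bayes classifier at $\pi=1/2$. Hence $\bar r_1(1/2)=\bar r(1/2)$.

Let both functions be differentiable at $\pi\in(1/2,1)$. Take the matrices of Lemma~\ref{lem:steer} for $w=e_1$, and the radii $n^{-1/2}$. The perturbation set $K_n$ has support function $n^{-1/2}h_n$, so \eqref{eq:hn} gives
\[
\{\delta:\delta_1=0,\ |\delta|\le c\sqrt n\}\subseteq K_n\subseteq\{\delta:|\delta_1|\le n^{-1/2}\}.
\]
Choose optimal robust classifiers $f_n$ with $AD(f_n)\ge-\bar r'(\pi)$. Their robust losses have upper limit at most $\bar r_1(\pi)$. To see this, approximate the Bayes set for $x_1$ by a finite union of intervals and use the second inclusion.

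Put $\tilde f_n(x):=f_n(x_1e_1)$. By the first inclusion, the adversary can move $X$ to $X_1e_1$ with probability $1-o(1)$. The robust loss of $f_n$ is therefore at least
\[
\Pr\big(\tilde f_n(X)\ne y\big)+\Pr\big(\tilde f_n(X)=y\ne f_n(X)\big)-o(1).
\]
The first term is at least $\bar r_1(\pi)$. So it converges to $\bar r_1(\pi)$, and the second term converges to $0$. Thus, for each label $j$, the set $\{\tilde f_n=j\ne f_n\}$ has vanishing probability under class $j$. The two classes have positive densities, so this set also has vanishing probability under the other class. It follows that $AD(f_n)-AD(\tilde f_n)\to0$.

Any limit point of the class-wise losses of $\tilde f_n$ defines an affine function of the prior that lies above $\bar r_1$ and touches it at $\pi$. Hence $AD(\tilde f_n)\to-\bar r_1'(\pi)$, and so $\bar r_1'(\pi)\le\bar r'(\pi)$. As in Lemma~\ref{lem:prior}, we conclude that $\bar r_1=\bar r$ on $[0,1]$.

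At every prior, some Bayes classifier therefore depends only on $x_1$. The log-likelihood ratio is continuous, so it must also depend only on $x_1$. Otherwise, choosing $\log R$ strictly between two of its values at the same $x_1$ would force different labels, almost everywhere, on two open boxes with a common $x_1$-interval. Since $d\ge2$, this says that
\[
V\big((x_1+a)^2+u\big)-V\big((x_1-a)^2+u\big)
\]
does not depend on $u\ge0$. Taking $x_1=a$ gives $V(4a^2+u)-V(u)=V(4a^2)-V(0)$ for all $a>0$ and $u\ge0$. So $V-V(0)$ is additive and continuous, hence linear, and $Z$ is Gaussian.
\end{proof}

\end{document}
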